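# SHARP SWITCHING BOUNDS FOR A SECOND-ORDER MAXIMUM PRINCIPLE UNDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order maximum principle of Frankowska, Hoehener and Tonon holds for strong local minimizers. It is shown that it may fail at a trajectory which, for every $N$, is a strong local minimizer among controls with at most $N$ switchings. This happens already for four affine vector fields and a half-space in $\mathbb R^3$. If the principle fails and the state constraint is of class $C^{1,\beta}$, a better trajectory with $N$ needles is found within distance $O(N^{-\min\{2,1+2\beta\}})$, and examples prove the exponent optimal for every $\beta$. For variations of the initial state alone, the optimal exponent is $(1+\beta)/(1-\beta)$ when $\beta<1$, while boundedly many needles suffice when $\beta=1$. The upper bounds concern critical solutions of the classical linearization. They assume a compact control set, data Lipschitz in time and $C^{1,1}$ in the state, and state and final constraints whose Clarke tangent cones have interior.

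2020 *Mathematics Subject Classification:* 49K15, 49K21, 34A60.

*Key words:* second-order maximum principle, state constraints, needle variations, number of switchings.

## 1. Introduction

We study how many switchings competitors must be allowed before local optimality implies a pointwise second-order condition under state constraints. The question can be put for any minimization problem. Let $\phi$ be a function on a subset $C$ of a normed space, and let $C_1\subset C_2\subset\dots\subset C$ be classes of competitors of growing complexity. For $\bar c\in C_1$ set

$$r_N:=\inf\{\|c-\bar c\| \mid c\in C_N,\ \phi(c)<\phi(\bar c)\},\qquad \inf\emptyset:=+\infty. \tag{1}$$

Then $\bar c$ is a local minimizer on $C_N$ exactly when $r_N>0$, and local minimality on $C$ gives $\inf_N r_N>0$. A necessary condition stated for local minimizers on $C$ may need much less. To find out how much, one supposes that it fails and asks how fast $r_N$ must tend to zero.

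In optimal control we use the uniform norm on trajectories. The class $C_N$ consists of the feasible trajectories whose control is obtained from the reference control by inserting $N$ needles, that is, constant values on $N$ intervals. If the first-order maximum principle fails, then $r_N=0$ for some $N$, even under state constraints (Remark 4.3). This underlies its proofs by finite families of variations, see [5, 14].

Frankowska, Hoehener and Tonon [7] strengthened the maximum principle as follows. Let $\bar x$ be a strong local minimizer, $F$ the convexified velocity set, and $y$ a critical variation that admits a suitable second-order variation. Under their hypotheses, some adjoint state $q$ of the maximum principle also satisfies

$$\max_{\xi\in d_xF(t,\bar x(t),\dot{\bar x}(t))(y(t))}\langle q(t),\xi\rangle=\langle q(t),\dot y(t)\rangle\quad\text{a.e.}, \tag{2}$$

where $d_xF$ is the adjacent derivative. Their proof passes through a relaxation theorem and gives no bound on the number of switchings.

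We determine how far minimality can be weakened in this result, for data satisfying assumption (H) of Section 2 and for critical solutions $y$ of the classical linearization. Suppose that no adjoint state satisfies (2). The table gives the largest possible order of $r_N$ for large $N$, when the state constraint $K$ is of class $C^{1,\beta}$. The value $\beta=0$ allows corners, and $y$ is called unforced if it comes from a variation of the initial state alone.

| | $K=\mathbb R^n$ | $\beta=1$ | $\frac12\le\beta<1$ | $0\le\beta\le\frac12$ |
|---|---|---|---|---|
| any critical $y$ | $0$ | $N^{-2}$ | $N^{-2}$ | $N^{-(1+2\beta)}$ |
| unforced $y$ | $0$ | $0$ | $N^{-\frac{1+\beta}{1-\beta}}$ | $N^{-\frac{1+\beta}{1-\beta}}$ |

Each nonzero entry is attained with a convex $K$ and at most five vector fields, affine in the state. Apart from minimality, these examples satisfy all the hypotheses of [7, Theorem 4.8], on differential inclusions. Those for the second row also satisfy the hypotheses of [7, Theorem 5.10], on control systems. Hence neither theorem can be proved by comparing $\bar x$ only with families of controls having boundedly many switchings.

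The exponents have a simple origin. One moves by $hy$ and chatters during a time $\varepsilon$, which gains an amount of order $\varepsilon h$. There are four losses:

- $h^2$, from the Taylor remainders;
- $h/N$, from following $y$ along the boundary;
- $\varepsilon^2/N$, from the accumulated error of the chattering;
- $(\varepsilon/N)^{1+\beta}$, from the shape of the boundary.

The last is better than the obvious $\varepsilon/N$ because we order the needles so that each excursion goes inward first. The examples show that the resulting balance cannot be improved.

Second-order conditions obtained from relaxed controls go back at least to Warga [16]. Later results, such as [3, 6, 8, 9], assume minimality in classes with no bound on the number of switchings. The closest lower bound we know is due to Kawski [10], who found a polynomial system whose small-time local controllability requires an increasing number of switchings; see also [1]. There the effect comes from terms of high order. Here it is caused by the state constraint, as the first column of the table shows. The case $\beta=0$ of our upper bound corresponds to the familiar $O(1/N)$ error in rounding a relaxed control, see [12]. To our knowledge the other exponents and the lower bounds are new.

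Section 2 fixes the setting. In Section 3 we realize second-order variations with a prescribed number of needles. Sections 4 and 5 prove the upper and the lower bounds. Section 6 rules out two further extensions.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball, $\operatorname{dist}_K$ for the distance to $K$, and $C_K(x)$, $N_K(x)$ for the Clarke tangent and normal cones. Consider the problem of minimizing $\varphi(x(1))$ subject to

$$\begin{cases}\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e. in }[0,1],\\ x(0)\in K_0,\quad x(1)\in K_1,\quad x(t)\in K\ \text{ for all }t\in[0,1].\end{cases} \tag{3}$$

A *process* is a pair $(x,u)$, with $u$ measurable, that satisfies the first line. It is *feasible* if it also satisfies the second. We fix a feasible process $(\bar x,\bar u)$ and assume:

**(H)**

(a) $U$ is a compact subset of a Euclidean space, and $f:[0,1]\times\mathbb R^n\times U\to\mathbb R^n$ and $f_x$ are continuous.

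(b) On bounded sets, $\nabla\varphi$ is Lipschitz, $f$ is Lipschitz in $t$, and $f_x$ is Lipschitz in $x$, uniformly in the other variables.

(c) $K_0,K,K_1$ are closed, $\operatorname{int}C_{K_1}(\bar x(1))\ne\emptyset$, and $\operatorname{int}C_K(\bar x(t))\neq\emptyset$ for all $t$.

For $0<\beta\le1$ we say that $K$ has *regularity $\beta$*, or is of class $C^{1,\beta}$, if $K=\{b\le0\}$ for a function $b$ whose gradient is locally $\beta$-Hölder and does not vanish on $\{b=0\}$. Regularity $0$ means no assumption beyond (H).

**Definition.** *A process has $N$ needles if there are at most $N$ disjoint intervals such that, up to a null set, $u$ is constant on each of them and equals $\bar u$ elsewhere. We denote by $r_N$ the infimum of $\|x-\bar x\|_\infty$ over the feasible processes with $N$ needles and $\varphi(x(1))<\varphi(\bar x(1))$.*

Set $F(t,x):=\operatorname{co}f(t,x,U)$ and $A(t):=f_x(t,\bar x(t),\bar u(t))$. The set appearing in (2) is

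$$d_xF(t,\bar x(t),\dot{\bar x}(t))(y(t))=\operatorname*{Liminf}_{h\to0+}\frac{F(t,\bar x(t)+hy(t))-\dot{\bar x}(t)}{h}.$$

Let $\mathcal M$ be the compact metrizable space of probability measures on $U$. For $\sigma\in\mathcal M$, we write $f(t,x,\sigma)$ and $f_x(t,x,\sigma)$ for the averages with respect to $\sigma$. A *relaxed control* is a measurable map $[0,1]\to\mathcal M$. We use the measurable selection theorems of [2, Chapter 8]. In particular, every measurable selection of $F(\cdot,\bar x(\cdot))$ is represented by a relaxed control.

A *multiplier* is a nonzero triple $(\lambda,p,\psi)$ of the following kind. Here $\lambda\in\{0,1\}$, $p$ is absolutely continuous, $\psi(0)=0$ and $\psi(t)=\int_{[0,t]}\nu\,d\mu$ for $t>0$. The measure $\mu$ is finite and nonnegative, and $\nu$ is a Borel map with $\nu(t)\in N_K(\bar x(t))\cap B(0,1)$ $\mu$-a.e. With $q:=p+\psi$ we require

$$-\dot p=A^*q\ \text{ a.e.},\qquad p(0)\in N_{K_0}(\bar x(0)),\qquad -q(1)\in\lambda\nabla\varphi(\bar x(1))+N_{K_1}(\bar x(1)), \tag{4}$$

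$$\langle q(t),\dot{\bar x}(t)\rangle=\max_{u\in U}\langle q(t),f(t,\bar x(t),u)\rangle\quad\text{a.e.} \tag{5}$$

**Definition.** *A critical direction is a solution $y$ of*

$$\dot y=Ay+v-\dot{\bar x},\qquad v(t)\in F(t,\bar x(t))\ \text{ a.e.}, \tag{6}$$

*such that $\langle\nabla\varphi(\bar x(1)),y(1)\rangle=0$ and, as $h\to0+$,*

$$\sum_{i=0}^1\operatorname{dist}_{K_i}(\bar x(i)+hy(i))+\max_{t}\operatorname{dist}_K(\bar x(t)+hy(t))=O(h^2). \tag{7}$$

*It is unforced if $v=\dot{\bar x}$. The second-order maximum principle holds along $y$ if some multiplier satisfies* (2).

**Remark 2.1.** Condition (7) follows from the existence of a second-order variation, which is assumed in [7, Theorems 5.10 and 6.9]. If $U$ is finite, these theorems admit only unforced directions. Indeed, the controls $u_h\to\bar u(t)$ in the definition of their set $\mathcal F_C(y;t)$ eventually equal $\bar u(t)$, which forces $\dot y=Ay$. Other solutions of (6) are admitted by [7, Theorem 4.8].

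We need two known results.

**Lemma 2.2** (Rockafellar [11, Theorem 2]). *Let $K\subset\mathbb R^n$ be closed and $x\in K$. Then $e\in\operatorname{int}C_K(x)$ if and only if, for some $\delta>0$, we have $x'+sB(e,\delta)\subset K$ for all $x'\in K\cap B(x,\delta)$ and $s\in[0,\delta]$.*

**Lemma 2.3** (Stromquist and Woodall [13]). *Given $k$ nonatomic probability measures on a compact interval $I$ and $\theta\in[0,1]$, some union of at most $k$ subintervals has mass $\theta$ for each of them.*

Let $g:I\to\mathbb R^n$ be bounded and measurable. Apply Lemma 2.3 to densities proportional to $1$ and to $1+\|g\|_\infty+g_i$. This gives a union $E$ of at most $n+1$ intervals with $|E|=\theta|I|$ and $\int_Eg=\theta\int_Ig$.

## 3. Second-order variations with finitely many needles

In Sections 3 and 4 we multiply $f$ by a smooth cutoff in $x$, equal to one near $\bar x([0,1])$, so that its bounds and Lipschitz constants become global. This is harmless, since the competitors finally used converge uniformly to $\bar x$.

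Fix a critical direction $y$, with $v$ as in (6). Let

$$\Sigma(t):=\{\sigma\in\mathcal M\mid f(t,\bar x(t),\sigma)=\dot{\bar x}(t)\}.$$

Given measurable selections $\sigma(t)\in\Sigma(t)$ and $v'(t)\in F(t,\bar x(t))$ and a number $\kappa\in[0,1]$, consider the equation

$$\dot w=Aw+P_\sigma y+(v'-\dot{\bar x})-\kappa(v-\dot{\bar x}),\qquad P_\sigma(t):=f_x(t,\bar x(t),\sigma(t))-A(t). \tag{8}$$

The next lemma adapts the separation argument of [4, 15], on which [7] also relies.

**Lemma 3.1.** *Assume* (H). *If the second-order maximum principle fails along $y$, then for some $\sigma,v',\kappa$ equation* (8) *has a solution with*

$$\begin{gathered}w(0)\in C_{K_0}(\bar x(0)),\qquad w(t)\in\operatorname{int}C_K(\bar x(t))\ \text{ for all }t,\\ w(1)\in\operatorname{int}C_{K_1}(\bar x(1)),\qquad\langle\nabla\varphi(\bar x(1)),w(1)\rangle<0.\end{gathered} \tag{9}$$

*Proof.* Suppose that there is none. The solutions of (8) with $w(0)\in C_{K_0}(\bar x(0))$, for all choices of $\sigma,v',\kappa$, form a convex set $\mathcal W$ containing $0$.

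By Lemma 2.2, the set $\{(t,e)\mid e\in\operatorname{int}C_K(\bar x(t))\}$ is open in $[0,1]\times\mathbb R^n$. So the continuous selections of $\operatorname{int}C_K(\bar x(\cdot))$ form an open convex cone $\mathcal O$, which is nonempty by a partition of unity. The sets

$$\{(w,w(1),\langle\nabla\varphi(\bar x(1)),w(1)\rangle)\mid w\in\mathcal W\}\quad\text{and}\quad\mathcal O\times\operatorname{int}C_{K_1}(\bar x(1))\times(-\infty,0)$$

are disjoint. Hence some nonzero continuous linear functional is nonnegative on the first and nonpositive on the second. Write it as $(\nu\,d\mu,\,n_1,\,\lambda)$ with $|\nu|=1$. Then $n_1\in N_{K_1}(\bar x(1))$, and after scaling $\lambda\in\{0,1\}$.

For $e\in\mathbb Q^n$ let $O_e:=\{t\mid e\in\operatorname{int}C_K(\bar x(t))\}$. If $g\ge0$ is continuous and vanishes off $O_e$, then $ge$ lies in the closure of $\mathcal O$. Therefore $\langle\nu,e\rangle\le0$ $\mu$-a.e. on $O_e$. It follows that $\nu(t)\in N_K(\bar x(t))$ $\mu$-a.e.

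Define $\psi$ from $\nu\,d\mu$. Let $p$ solve $-\dot p=A^*(p+\psi)$ with $-p(1)=\lambda\nabla\varphi(\bar x(1))+n_1+\psi(1)$. Then $(\lambda,p,\psi)\neq0$. Integration by parts turns the inequality on $\mathcal W$ into

$$\langle p(0),w(0)\rangle+\int_0^1\langle q,\,P_\sigma y+(v'-\dot{\bar x})-\kappa(v-\dot{\bar x})\rangle\,dt\le0 .$$

We vary $w(0)$, $v'$, $\sigma$ and $\kappa$ one at a time, taking measurable pointwise maximizers for $v'$ and $\sigma$. The first two give $p(0)\in N_{K_0}(\bar x(0))$ and (5). The last two then give, for almost every $t$,

$$\max_{\sigma\in\Sigma(t)}\langle q,f_x(t,\bar x,\sigma)y\rangle=\langle q,Ay\rangle=\langle q,\dot y\rangle. \tag{10}$$

Fix such a $t$ and a vector $\xi$ in the set in (2). There are $h_k\to0+$ and $\sigma_k\in\mathcal M$ with

$$f(t,\bar x+h_ky,\sigma_k)=\dot{\bar x}+h_k\xi+o(h_k).$$

Along a subsequence, $\sigma_k\to\sigma\in\Sigma(t)$. By Taylor's formula and (5),

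$$h_k\langle q,\xi\rangle\le h_k\langle q,f_x(t,\bar x,\sigma_k)y\rangle+o(h_k).$$

Thus $\langle q,\xi\rangle\le\langle q,\dot y\rangle$ by (10). Since $\dot y(t)$ itself belongs to the set in (2), by [7, Remark 5.2], the multiplier satisfies (2). This is a contradiction. $\square$

We now approximate the arc

$$z:=\bar x+hy+\varepsilon hw .$$

**Theorem 3.2.** *Assume* (H) *and let $w$ solve* (8). *There is $C>0$ such that, for every $\eta\in(0,1)$, the following holds with some integer $m=m(\eta)$. Let $M\ge m$ be an integer, $0<h\le\varepsilon\le\frac12$, and $|x_0-z(0)|\le h$. Put*

$$\tau:=\frac\varepsilon M,\qquad\Delta:=|x_0-z(0)|+\eta\varepsilon h+h^2+\varepsilon^2h+\varepsilon\tau .$$

*Put $\theta:=\varepsilon h$ if $y$ is unforced, and $\theta:=h(1-\varepsilon\kappa)+\varepsilon h$ otherwise.*

*Then there is a process $(x,u)$ with $x(0)=x_0$ and $2(n+1)(n+2)M$ needles, together with finitely many disjoint open intervals of length at most $\tau$, called fast cells, such that:*

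(a) $|x(1)-z(1)|\le C\Delta$;

(b) $|x(t)-z(t)|\le C(\Delta+\theta/M)$ *for all $t$ outside the fast cells;*

(c) *if $K=\{b\le0\}$ has regularity $\beta>0$, then on each fast cell $(s,s')$*

$$b(x(t))\le\max\{b(x(s)),b(x(s'))\}+C\tau^{1+\beta}.$$

*Proof.* The constants $C$ below do not depend on $\eta,M,h,\varepsilon,x_0$. Note that $\theta\le2h\le1$. Let $X$ solve $\dot X=AX$, $X(0)=\mathrm{Id}$.

*Step 1: the times of chattering.* Let $G:=X^{-1}P_\sigma y$. Let $G_m$ be the step function given by the means of $G$ on the intervals $[i/m,(i+1)/m]$. Choose $m\ge1/\eta$ with $\|G-G_m\|_1\le\eta$. The sets

$$\bigcup_{i=0}^{m-1}\Big[\frac{i+j\varepsilon}m,\frac{i+(j+1)\varepsilon}m\Big],\qquad j=0,\dots,\lfloor1/\varepsilon\rfloor-1,$$

have measure $\varepsilon$ and disjoint interiors, and there are at least $1/(2\varepsilon)$ of them. So one of them, $W$, satisfies $\int_W|G-G_m|\le2\eta\varepsilon$. The integral of $(\mathbf 1_W-\varepsilon)G_m$ over each interval $[i/m,(i+1)/m]$ vanishes. Consequently, for all $t$,

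$$\Big|\int_0^t(\mathbf 1_W-\varepsilon)G\Big|\le3\eta\varepsilon+\|G\|_\infty\frac\varepsilon m\le C\eta\varepsilon. \tag{11}$$

Divide each of the $m$ intervals of $W$ into $\lceil M/m\rceil$ equal parts. Their interiors are the fast cells. Cut the complement of $W$ at the points $j/M$, and call the resulting intervals slow cells. There are at most $2M$ cells of each kind.

*Step 2: a relaxed trajectory.* By convexity of $F$, there is a relaxed control $\rho$ such that $d:=f(\cdot,\bar x,\rho)-\dot{\bar x}$ satisfies

$$\theta d=h(1-\varepsilon\kappa)(v-\dot{\bar x})+\varepsilon h(v'-\dot{\bar x}).$$

Thus $|d|\le C$ and

$$\frac{d}{dt}(z-\bar x)=A(z-\bar x)+\theta d+\varepsilon hP_\sigma y. \tag{12}$$

In each slow cell $I$, Lemma 2.3 provides a union $E_I$ of at most $n+1$ intervals with

$$|E_I|=\theta|I|,\qquad\int_{E_I}X^{-1}d=\theta\int_IX^{-1}d .$$

Let $E:=\bigcup_IE_I$ and $\omega:=\theta\mathbf 1_W+\mathbf 1_E$, so that $\int_0^1\omega=\theta$. The function

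$$S(t):=\int_0^t(\omega-\theta)X^{-1}d$$

vanishes on $W$ and at $t=1$, and $|S|\le C\theta/M$ everywhere.

Define a relaxed control $\pi$ as $(1-\theta)\sigma+\theta\rho$ on $W$, as $\rho$ on $E$, and as the Dirac mass at $\bar u(t)$ elsewhere. Let $\tilde x$ be its trajectory from $x_0$. Since $\sigma(t)\in\Sigma(t)$,

$$f(\cdot,\bar x,\pi)=\dot{\bar x}+\omega d,\qquad|f_x(\cdot,\bar x,\pi)-A-\mathbf 1_WP_\sigma|\le C\omega .$$

Gronwall's lemma gives $\|\tilde x-\bar x\|_\infty\le Ch$. Expand $f$ around $\bar x$ and subtract (12). For $\zeta:=\tilde x-z$ we obtain

$$\dot\zeta=A\zeta+(\omega-\theta)d+h(\mathbf 1_W-\varepsilon)P_\sigma y+\mathbf 1_WP_\sigma(\zeta+\varepsilon hw)+e,$$

where $|e|\le C(h\omega+h^2)$, and so $\|e\|_1\le Ch^2$. Variation of constants and (11) yield

$$|\zeta(t)|\le C|S(t)|+C\Delta+C\int_0^t\mathbf 1_W|\zeta| .$$

Because $S=0$ on $W$, Gronwall's lemma applied to $\mathbf 1_W|\zeta|$ bounds this function by $C\Delta$. Hence

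$$|\tilde x(t)-z(t)|\le C|S(t)|+C\Delta\qquad\text{for all }t. \tag{13}$$

*Step 3: rounding.* Let $J$ be a fast cell or one of the intervals forming a set $E_I$, and let $s$ be its left endpoint. The mean of $t\mapsto f(s,\tilde x(s),\pi(t))$ over $J$ lies in $F(s,\tilde x(s))$. By Carathéodory's theorem it equals a convex combination

$$\sum_{i=0}^nc_if(s,\tilde x(s),u_i),\qquad u_i\in U.$$

Let $u$ take the values $u_i$ on consecutive subintervals of $J$ of lengths $c_i|J|$, for now in any order. Outside these intervals $J$ put $u=\bar u$. This uses at most $2M(n+1)+2M(n+1)^2$ needles. Let $x$ be the trajectory of $u$ from $x_0$, and set

$$R(t):=\int_0^t\big[f(r,\tilde x(r),u(r))-f(r,\tilde x(r),\pi(r))\big]\,dr .$$

The function $R$ changes only on the intervals $J$. Its oscillation on $J$ is at most $C|J|$. Its increment across $J$ is at most $C|J|^2$, because $r\mapsto f(r,\tilde x(r),u)$ is Lipschitz uniformly in $u$. Moreover,

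$$\sum_J|J|^2\le\varepsilon\tau+\theta^2\le C\Delta .$$

It follows that

$$|R(t)|\le C\Delta+C\sum_J|J|\mathbf 1_{\operatorname{int}J}(t),\qquad\|R\|_1\le C\Delta .$$

By Gronwall's lemma, $|x(t)-\tilde x(t)|\le|R(t)|+C\|R\|_1$. The intervals $J\subset E$ have length at most $\theta/M$. Together with (13), this proves (a) and (b) for any order of the needles.

*Step 4: the order.* We proceed from left to right. On reaching a fast cell $(s,s')$, the point $x(s)$ is already determined. Order the $u_i$ so that the numbers $\langle\nabla b(x(s)),f(s,x(s),u_i)\rangle$ are nondecreasing. Then

$$L(t):=b(x(s))+\int_s^t\langle\nabla b(x(s)),f(s,x(s),u(r))\rangle\,dr$$

is convex on $[s,s']$, and $|b(x(t))-L(t)|\le C\tau^{1+\beta}$ there. Since $L$ attains its maximum at an endpoint, (c) follows. $\square$

## 4. Second-order maximum principle: upper bounds

**Theorem 4.1.** *Assume* (H), *and suppose that the second-order maximum principle fails along a critical direction $y$. Then there is $C>0$ such that, for all large $N$:*

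(i) *if $K=\mathbb R^n$, then $r_N=0$;*

(ii) *if $K$ has regularity $\beta\in[0,1]$, then $r_N\le CN^{-\min\{2,1+2\beta\}}$;*

(iii) *if $K$ has regularity $\beta$ and $y$ is unforced, then $r_N\le CN^{-(1+\beta)/(1-\beta)}$ for $\beta<1$, and $r_N=0$ for $\beta=1$.*

*Proof.* Take $w$ from Lemma 3.1. The positive constants $c,c',C$ below are independent of $\eta,M,h,\varepsilon$. The number $\eta\le\frac12$ is chosen small in terms of them. After that, we require $M\ge m(\eta)$ and $h\le h_0(\eta)$.

*Step 1: endpoints and cost.* By (7), there is a point of $K$ within $Ch^2$ of $\bar x(t)+hy(t)$. The same holds for $K_0$ at $t=0$ and for $K_1$ at $t=1$. By (9) and compactness, Lemma 2.2 applies to $w(t)$ with a constant independent of $t$. Applying it at these points with $s=\varepsilon h$, we get, for small $h$ and whenever the radius is positive,

$$B(z(t),c\varepsilon h-Ch^2)\subset K\ \text{ for all }t,\qquad B(z(1),c\varepsilon h-Ch^2)\subset K_1. \tag{14}$$

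Also,

$$\varphi(z(1))\le\varphi(\bar x(1))-c\varepsilon h+Ch^2 .$$

Since $w(0)\in C_{K_0}(\bar x(0))$, for $h\le h_0(\eta)$ there is $x_0\in K_0$ with

$$|x_0-z(0)|\le Ch^2+\eta\varepsilon h\le h.$$

Impose the conditions

$$h\le\eta\varepsilon,\qquad\varepsilon\le\eta,\qquad\tau\le\eta h, \tag{15}$$

and let $(x,u)$ be given by Theorem 3.2. Then $\Delta\le C\eta\varepsilon h$. For small $\eta$, part (a) gives $x(1)\in K_1$ and $\varphi(x(1))<\varphi(\bar x(1))$. Part (b) and $\tau\le h$ give $\|x-\bar x\|_\infty\le Ch$.

*Step 2: the state constraint.* Suppose in addition that

$$\theta/M\le2\eta\varepsilon h,\qquad\tau^{1+\beta}\le\eta\varepsilon h. \tag{16}$$

By (14) and part (b), for small $\eta$ we have $B(x(t),c\varepsilon h/2)\subset K$ at all $t$ outside the fast cells. This includes the endpoints of these cells.

If $\beta=0$, then on a fast cell $x$ moves by at most $C\tau\le C\eta\varepsilon h$. So it remains in $K$.

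Let $\beta>0$. On a compact neighborhood of $\bar x([0,1])$, the function $|b|+|\nabla b|$ has a positive lower bound. There, for small $r$, the inclusion $B(\xi,r)\subset K$ implies $b(\xi)\le-c'r$. This is immediate where $|b(\xi)|$ is bounded below, and otherwise follows by moving a distance $r$ along $\nabla b(\xi)$. By part (c), on every fast cell and for small $\eta$,

$$b(x(t))\le-\tfrac12cc'\varepsilon h+C\eta\varepsilon h<0 .$$

Thus $x$ is feasible.

*Step 3: the parameters.* Fix $\eta$ as above, and let

$$M:=\Big\lfloor\frac N{2(n+1)(n+2)}\Big\rfloor\ge\max\{m(\eta),\eta^{-2}\}.$$

We have shown that $r_N\le Ch$ whenever $h\le h_0(\eta)$ and (15), (16) hold. Condition (16) is not needed if $K=\mathbb R^n$.

First take $\varepsilon=h/\eta$. Then (15) holds for all small $h$, and letting $h\to0$ proves (i).

If $y$ is unforced, then $\theta=\varepsilon h$, so the first inequality in (16) holds. The second reads

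$$h^{1-\beta}\ge(\eta M)^{-(1+\beta)} .$$

For $\beta=1$ this is true for every $h$. For $\beta<1$ we choose $h$ to give equality. This proves (iii).

For general $y$ we have $\theta\le2h$, so the first inequality in (16) holds once $\varepsilon\ge1/(\eta M)$. If $\beta=0$, the preceding choice $h=1/(\eta M)$, $\varepsilon=h/\eta$ therefore still works. If $\beta>0$, put $\gamma:=\min\{2,1+2\beta\}>1$ and

$$\varepsilon=\frac1{\eta M},\qquad h=\frac1{\eta^2M^{\gamma}} .$$

Then $\tau=\eta^{-1}M^{-2}\le\eta h$, and $\tau^{1+\beta}\le\eta^{-2}M^{-2-2\beta}\le h/M=\eta\varepsilon h$. The remaining conditions hold for large $M$, because $\gamma>1$. This proves (ii). $\square$

**Corollary 4.2** (Second-Order Maximum Principle). *Assume* (H), *and let $K$ have regularity $\beta\in[0,1]$. If*

$$\limsup_{N\to\infty}N^{\min\{2,1+2\beta\}}\,r_N=+\infty,$$

*then the second-order maximum principle holds along every critical direction.*

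*For unforced directions it is enough that $\limsup_N N^{(1+\beta)/(1-\beta)}r_N=+\infty$ when $\beta<1$, and that $r_N>0$ for all $N$ when $\beta=1$.*

No inward pointing condition has been used, and $\bar u$ is only measurable.

**Remark 4.3.** If there is no multiplier at all, Lemma 3.1 applies with $y=0$. Then $P_\sigma y=0$, and the proof of Theorem 3.2 works with $W=\emptyset$. There are no fast cells, so the second condition in (16) is not needed. Hence $r_N=0$ for large $N$ under (H) alone: the first-order principle requires only boundedly many needles.

## 5. Second-order maximum principle: lower bounds

In the examples $U$ is finite, and $f_i$ denotes the vector field corresponding to $i\in U$. Let $e_1,\dots,e_n$ be the standard basis. We always take

$$K_0=\{x\mid x_1,x_2,x_3\ge0\},\qquad K_1=\mathbb R^n,\qquad\bar x\equiv0,\qquad\bar u\equiv0,\qquad y\equiv e_1 .$$

**Example 5.1.** Let $n=3$, $K=\{x_2\ge0\}$, $\varphi(x)=x_3$, and

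$$f_0=-x_1e_2+x_2e_3,\qquad f_\pm=\pm e_2+(x_2-x_1)e_3,\qquad f_\sharp=f_0+e_3 .$$

**Example 5.2.** Let $n=4$ and $0\le\beta<1$. Define $g_\beta(s):=\int_0^{|s|}\min\{r,1\}^\beta\,dr$ and

$$K=\{x_2\ge g_\beta(x_4)\},\qquad\varphi(x)=x_3+x_2+x_1^2 .$$

The set $K$ is convex and has regularity $\beta$. The vector fields are

$$f_0=-\chi_1(t)x_1e_2+x_2e_3,\qquad f_\pm=f_0\pm e_4-\chi_2(t)x_1e_3,$$

$$f_*=3e_2+x_2e_3,\qquad f_\sharp=f_0+e_3 .$$

We use two versions:

(a) $\chi_1\equiv0$ and $\chi_2\equiv1$;

(b) $\chi_1:[0,1]\to[0,1]$ is smooth, equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,1]$, and $\chi_2(t)=\chi_1(1-t)$.

The field $f_\sharp$ is included to meet the hypotheses of [7, Theorem 4.8].

**Lemma 5.3.** *In each example,* (H) *holds, $y$ is critical, and there is a multiplier with $\lambda=1$, but the second-order maximum principle fails along $y$. All the hypotheses of* [7, Theorem 4.8] *except minimality hold, and its maximum principle fails as well. In Example* 5.2(a), *$y$ is unforced, and the same statements apply to* [7, Theorem 5.10].

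*Proof. Step 1: the data.* The fields are smooth in $t$ and affine in $x$. This gives (H) and the regularity assumptions (A), (H1) and (39) of [7]. For the last two, identify $U$ with the vertices of a simplex and extend $f$ affinely in $u$.

For continuous data, condition (IPC) of [7] requires the following at each $x\in\partial K$. If $\xi\in f(t,x,U)$ has $\langle\nu,\xi\rangle\ge0$ for some nonzero $\nu\in N_K(x)$, then some $\xi'\in F(t,x)$ has $\langle\nu,\xi'-\xi\rangle<0$ for all nonzero $\nu\in N_K(x)$.

In Example 5.1, take $\xi'=f_+$. In Example 5.2, the nonzero normals are positive multiples of vectors $-e_2+se_4$ with $|s|\le1$. So such a $\xi$ has $\xi_2\le|\xi_4|\le1$, and $\xi'=f_*$ works. In all cases,

$$e_1+e_2+e_3\in\operatorname{int}C_{K_0}(0)\cap\operatorname{int}C_K(0).$$

Let $\mathcal A(t)$ be the convex process whose graph is the Clarke tangent cone to the graph of $F(t,\cdot)$ at $(0,0)$. Assumption $(\widetilde A)$ of [7] asks that it be Lipschitz uniformly in $t$. The values of $F$ lie in $V:=e_1^\perp$. The set $F(t,0)$ is independent of $t$ and has interior in $V$. So for small $x$, all the sets $F(t,x)$ contain a fixed ball of $V$, with center $\xi_0$ and radius $\delta>0$.

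Let $k$ be a Lipschitz constant of $F(t,\cdot)$, let $x'\neq0$, and put $\Lambda:=k|x'|/\delta$. Each $\xi\in F(t,x)$ is within $ks|x'|$ of $F(t,x+sx')$. By convexity, for small $x$ and $s>0$,

$$\xi+s\Lambda(\xi_0-\xi)\in F(t,x+sx').$$

Hence $\Lambda\xi_0\in\mathcal A(t)x'$. Since $\mathcal A(t)$ is a convex process, it is Lipschitz with constant $k|\xi_0|/\delta$.

*Step 2: the direction.* Equation (6) holds with $v=e_2$ in Example 5.1 and with $v=\chi_1e_2$ in Example 5.2. Also $he_1\in K_0\cap K$ for $h\ge0$, and $\langle\nabla\varphi(0),e_1\rangle=0$. So $y$ is critical, and it is unforced in Example 5.2(a).

At $x=he_1$ with $0\le h\le1$ we have, in the two examples respectively,

$$hf_\sharp+\tfrac{1+h^2}2f_++\tfrac{1-h^2}2f_-=0,\qquad3f_0+h\chi_1f_*=0 .$$

Thus $0\in F(t,he_1)$. In the notation of [7], it follows that $y\in\mathcal V^{(1)}(\bar x)$ and $0\in\mathcal V_I^{(2)}(\bar x,y)$. In Example 5.2(a) we have $f_0(he_1)=0$, so also $0\in\mathcal V_C^{(2)}(\bar x,y)$.

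*Step 3: the multipliers.* Take $\lambda=1$, $p(t)=te_2-e_3$ and $\nu=-e_2$. Let $\mu$ be Lebesgue measure in Example 5.1, and Lebesgue measure plus a unit mass at $t=1$ in Example 5.2. Then $q=-e_3$ on $[0,1)$, and (4), (5) hold.

Conversely, every multiplier satisfies

$$\dot p_3=0,\qquad\dot p_2=-q_3,\qquad p_2(0)\le0 .$$

These relations also hold for the multipliers of [7, Theorem 4.8]. Indeed, the graph of $F(t,\cdot)$ is invariant under translations along $(e_3,0)$ and $(e_2,e_3)$, so both vectors and their opposites belong to the graph of $\mathcal A(t)$.

Since $\psi_3=0$, we get $q_3\equiv-\lambda$. If $\lambda=0$, then $p_2$ is constant and $\psi_2(1)=-p_2(1)\ge0$. But $\nu_2\le-|\nu|/\sqrt2$, so $\psi=0$, and (4) then gives $p=0$. This contradicts nontriviality in either formulation. Hence $q_3\equiv-1$.

Finally, for $t\in[\frac34,1]$ we have $\frac12(f_++f_-)(t,he_1)=-he_3$ in all the examples. So $-e_3$ belongs to the set in (2), and

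$$\langle q,-e_3\rangle=1>0=\langle q,\dot y\rangle.\qquad\square$$

**Theorem 5.4.** *For every $N\ge1$,*

$$r_N\ge\begin{cases}\dfrac1{12N^2}&\text{in Example 5.1},\\[3mm] \big(8N^{1+\beta}\big)^{-1/(1-\beta)}&\text{in Example 5.2(a)},\\[2mm] \dfrac1{768\,N^{1+2\beta}}&\text{in Example 5.2(b)}.\end{cases}$$

*Consequently, all the exponents in Theorem* 4.1 *are optimal. In Corollary* 4.2, *an infinite upper limit cannot be replaced by a positive lower limit.*

*Proof.* Consider a feasible process with $N$ needles and negative cost. The stated bounds are less than one, so we may assume $\|x\|_\infty\le1$. The coordinate $x_1$ is a constant $a\in[0,1]$, and it is enough to bound $a$ from below. Replacing $f_\sharp$ by $f_0$ changes only $x_3$ and does not increase the cost, so we may assume that $f_\sharp$ is not used.

The control is constant on each of at most $2N+1\le3N$ intervals covering $[0,1]$. At most $N$ of them carry $f_+$ or $f_-$.

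A nonnegative affine function with slope $s$, on an interval of length $\ell$, has integral at least $|s|\ell^2/2$. Suppose that $x_2$ is affine, with slope of modulus at least $s$, on each of at most $k$ disjoint intervals of total length $\ell$. Since $x_2\ge0$, the Cauchy–Schwarz inequality gives

$$\int_0^1x_2\ge\frac{s\ell^2}{2k}. \tag{17}$$

*Example 5.1.* Let $T$ be the total time spent on $f_\pm$. Negative cost implies $\int_0^1x_2<aT$. The slopes of $x_2$ are $-a$ and $\pm1$. Apply (17) first to all the intervals, and then to those carrying $f_\pm$. This gives

$$\frac a{6N}<aT,\qquad\frac{T^2}{2N}<aT .$$

Hence $T>1/(6N)$ and $a>T/(2N)>1/(12N^2)$.

*Example 5.2.* Let $I=[0,1]$ in version (a) and $I=[\frac12,1]$ in version (b). Put $Z:=\max_I|x_4|\le1$. On $I$ the function $x_2$ is nondecreasing, so

$$x_2(1)\ge g_\beta(Z)\ge\tfrac12Z^{1+\beta}.$$

Each needle carrying $f_\pm$ meets $I$ in an interval of length at most $2Z$, and $\chi_2=0$ off $I$. Negative cost therefore implies

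$$a^2+\tfrac12Z^{1+\beta}+\int_0^1x_2<2NaZ. \tag{18}$$

In particular, $a,Z>0$ and $a>Z^\beta/(4N)$.

In version (a), the first term of (18) gives $Z>a/(2N)$. Hence $a^{1-\beta}>1/(8N^{1+\beta})$.

In version (b), the slopes of $x_2$ on $[0,\frac14]$ are $-a$ and $3$. By (17), $\int_0^1x_2\ge a/(96N)$. Then (18) gives $Z>1/(192N^2)$, and so $a>1/(768N^{1+2\beta})$.

By Lemma 5.3, Theorem 4.1 applies to all three examples. Its part (ii) is sharp by Example 5.1 for $\beta\ge\frac12$, and by Example 5.2(b) for $\beta<\frac12$. Its part (iii) is sharp by Example 5.2(a). $\square$

**Remark 5.5.** A control with at most $N$ switchings has $N+1$ needles. So in each example $\bar x$ is a strong local minimizer under any prescribed bound on the number of switchings, although it is not a strong local minimizer of (3).

## 6. Limits to further extensions

In [7], condition (2) is deduced from the inequality

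$$\langle\nabla\varphi(\bar x(1)),w(1)\rangle+\tfrac12\varphi''(\bar x(1))y(1)y(1)\ge0\qquad\text{for all }w\in\mathcal V^{(2)}(\bar x,y) \tag{19}$$

of [7, Theorem 4.7]. This inequality does not survive under the hypothesis of Corollary 4.2.

**Proposition 6.1.** *There is a smooth autonomous problem satisfying* (H) *and* (IPC), *with $K$ a half-space, for which* (19) *fails along a critical direction and $r_N\ge1/(2\sqrt N)$ for all $N$.*

*Proof.* In Example 5.1, replace $f_\pm$ by $\pm e_2+(x_2-\sin^2x_1)e_3$, and $\varphi$ by $x_3+x_1^2/2$. Let $w(t)=-te_3$. The arc $he_1+h^2w$ starts in $K_0$ and stays in $K$. Along it, and also at $he_1$,

$$\tfrac12(f_++f_-)=-(\sin^2h)\,e_3.$$

Hence $y=e_1\in\mathcal V^{(1)}(\bar x)$ and $w\in\mathcal V^{(2)}(\bar x,y)$. The left side of (19) equals $-\frac12$.

With $a$ and $T$ as before, (17) shows that negative cost requires

$$\frac{T^2}{2N}+\frac{a^2}2<a^2T.$$

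Thus $T>\frac12$ and $a^2>1/(4N)$. $\square$

The dynamics in [7] are only measurable in time. Theorem 4.1 does not extend to that setting, or even to Hölder dependence on time.

**Proposition 6.2.** *For every $\alpha\in(0,1)$, Theorem* 4.1(i) *becomes false if Lipschitz continuity in $t$ is replaced in* (H) *by $\alpha$-Hölder continuity.*

*Proof.* For each $k\ge2$ and $0<j<2^k$, remove from $[0,1]$ the open interval with center $j2^{-k}$ and radius $\delta_k:=k^{-2}2^{-k-1}$. The remaining compact set $Q$ has positive measure, since $\sum_{k\ge2}k^{-2}<1$. Let $g:=\operatorname{dist}_Q^{\,\alpha}$, and fix $\alpha'\in(\alpha,1)$.

An interval $I\subset[0,1]$ of length $\ell$ contains a removed interval with $\ell/8<2^{-k}\le\ell/4$. Therefore

$$\int_Ig\ge\delta_k^{1+\alpha}\ge c\,\ell^{1+\alpha'} .$$

Consider the system

$$\dot x_1=0,\qquad\dot x_2=u\,(g(t)-x_1),\qquad u\in\{0,1\}.$$

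Take $K=K_1=\mathbb R^2$, $K_0=\mathbb R_+^2$, $\varphi=x_2+x_1^2$ and $(\bar x,\bar u)=(0,0)$. The only multiplier has $q=-e_2$. Along the critical direction $y=e_1$, condition (2) fails at almost every point of $Q$.

On the other hand, the cost of a feasible process with $N$ needles and $x_1=a$ is at least

$$a^2+N\min_{\ell\ge0}\big(c\,\ell^{1+\alpha'}-a\ell\big)\ge a^2-CNa^{1+1/\alpha'} .$$

This is nonnegative for small $a\ge0$, because $1+1/\alpha'>2$. Hence $r_N>0$ for every $N$. $\square$

## REFERENCES

[1] A. A. Agrachev, R. V. Gamkrelidze. Local controllability and semigroups of diffeomorphisms. *Acta Appl. Math.* **32** (1993), 1–57.

[2] J.-P. Aubin, H. Frankowska. Set-Valued Analysis. Boston, Birkhäuser, 1990.

[3] J. F. Bonnans, X. Dupuis, L. Pfeiffer. Second-order necessary conditions in Pontryagin form for optimal control problems. *SIAM J. Control Optim.* **52** (2014), 3887–3916.

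[4] A. Cernea, H. Frankowska. A connection between the maximum principle and dynamic programming for constrained control problems. *SIAM J. Control Optim.* **44** (2005), 673–703.

[5] A. V. Dmitruk, N. P. Osmolovskii. Proof of the maximum principle for a problem with state constraints by the v-change of time variable. *Discrete Contin. Dyn. Syst. Ser. B* **24** (2019), 2189–2204.

[6] H. Frankowska, D. Hoehener. Pointwise second-order necessary optimality conditions and second-order sensitivity relations in optimal control. *J. Differential Equations* **262** (2017), 5735–5772.

[7] H. Frankowska, D. Hoehener, D. Tonon. A second-order maximum principle in optimal control under state constraints. *Serdica Math. J.* **39** (2013), 233–270.

[8] H. Frankowska, N. P. Osmolovskii. Strong local minimizers in optimal control problems with state constraints: second-order necessary conditions. *SIAM J. Control Optim.* **56** (2018), 2353–2376.

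[9] A. D. Ioffe. Towards the theory of strong minimum. A view from variational analysis. arXiv:1904.10647, 2019.

[10] M. Kawski. Control variations with an increasing number of switchings. *Bull. Amer. Math. Soc.* **18** (1988), 149–152.

[11] R. T. Rockafellar. Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$. *Nonlinear Anal.* **3** (1979), 145–154.

[12] S. Sager, H. G. Bock, M. Diehl. The integer approximation error in mixed-integer optimal control. *Math. Program.* **133** (2012), 1–23.

[13] W. Stromquist, D. R. Woodall. Sets on which several measures agree. *J. Math. Anal. Appl.* **108** (1985), 241–248.

[14] H. J. Sussmann. Chattering variations, finitely additive measures, and the nonsmooth maximum principle with state space constraints. In: Proceedings of MTNS 2006.

[15] M. Tamzali-Lafond. Variational inclusions under state constraints. *SIAM J. Control Optim.* **42** (2003), 342–362.

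[16] J. Warga. A second-order condition that strengthens Pontryagin's maximum principle. *J. Differential Equations* **28** (1978), 284–307.
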